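# The Price of a Multimodal Follower Is Additive: Gibbs Bilevel Optimization at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-centric bilevel optimization minimizes the mean of an outer loss under a Gibbs follower on $\mathbb R^d$ at temperature $\tau$. For nonconvex lower levels, the available guarantee is $O(\epsilon^{-3})$ samples for squared stationarity $\epsilon$, with a mixing constant that grows faster than every power of $1/\tau$. We prove that
$$C\tau^{-5}\epsilon^{-3/2}+\widetilde O\big(\tau^{-(d+1)/2}\epsilon^{-1/2}\big)$$
samples suffice, where $C$ is independent of both dimensions. No mixing time appears, and the search for the follower's modes affects only the lower-order term in $\epsilon$. We show that this second term is necessary up to logarithms, jointly in $\tau$ and $\epsilon$, even with exact gradients. The accuracy exponent $3/2$ is also optimal. The best power of $1/\tau$ in the first term remains open and lies between $2$ and $5$.

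## 1 Introduction

When the lower level of a bilevel problem has several competing minima, its response can be modeled by a distribution. Following Kim & Hospedales (2025) and Anonymous (2026), we consider
$$\min_{v\in\mathcal V}J_\tau(v):=\mathbb E_{\theta\sim\pi_v}[f(v,\theta)],\qquad \pi_v(d\theta)\propto e^{-\ell(v,\theta)/\tau}d\theta. \tag{1}$$
The VCHD algorithm of Anonymous (2026) estimates $\nabla J_\tau$ from stochastic gradient Langevin trajectories. Their Theorem 4.10 gives sample complexity $O(\epsilon^{-3})$ when $\ell$ is strongly convex outside a ball. This guarantee has two limitations.

*(1) Accuracy.* Discretization bias forces a Langevin step of order $\epsilon$, and each hypergradient is estimated from scratch.

*(2) Temperature.* The whole bound is multiplied by the inverse contraction rate of the chain, which is superpolynomial in $1/\tau$ (their equations (61) and (64)). Yet $\tau$ must be small for the follower to concentrate near its minimizers.

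We address both by separating the search for modes from the estimation of hypergradients. A table of the lower-level energy with error $\tau$ locates all the modes, and it stays valid while $v$ moves a distance of about $\sqrt\tau$. The outer iterates travel a total distance $O(\epsilon^{-1/2})$, so few tables are needed. Rejection sampling then removes the error of the table exactly.

We make three contributions. (1) We prove the **additive upper bound** stated in the abstract. It halves the accuracy exponent and is polynomial in $1/\tau$ for each $d$. It assumes that $\nabla_vf$ is Lipschitz in $v$; under the unchanged hypotheses of Anonymous (2026), we obtain $\widetilde O(\epsilon^{-3/2})$ with the same additive structure. (2) We prove a **matching lower bound for mode search**. In particular, the optimal temperature exponent at fixed small accuracy is $(d+1)/2$ for every $d\ge9$. (3) We prove that the complexity at fixed $\tau$ and $d$, uniformly over outer dimensions, is $\Theta(\epsilon^{-3/2})$.

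## 2 Related Work

**Optimization through Gibbs distributions.** The closest work is Anonymous (2026), whose formulation, covariance hypergradient and stationarity criterion we use. De Bortoli et al. (2021) drive stochastic approximation with Langevin chains. Marion et al. (2025) obtain an average squared gradient of $O(K^{-1/3}\log K)$ after $K$ population-level updates under a log-Sobolev inequality. Cuin et al. (2026) use sequential Monte Carlo and analyze an idealization with exact expectations.

**Sampling from one target.** Chen et al. (2026) obtain high accuracy from stochastic gradients by Poisson rejection. For non-log-concave targets their cost scales with an isoperimetric constant. Ou & Wang (2026) separate geometric preprocessing from statistical cost for strongly log-concave targets. Grid approximations and hidden-bump lower bounds appear in Holzmüller & Bach (2023) and He & Zhang (2025). Our acceptance step combines Poisson coins, the two-coin method of Gonçalves et al. (2017), and a geometric-series device used by Huber (2016). Stumpf-Fétizon & Gonçalves (2025) give another way to avoid the exponential cost of the plain two-coin method.

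**Variance reduction and reuse.** Our outer loop is the recursion of Nguyen et al. (2017) and Fang et al. (2018). Estimating a gradient difference at a random intermediate point follows Shen et al. (2019). The table uses multilevel parametric integration (Heinrich, 2001). Reusing softmax weights within a ball comes from work on minimizing a maximum of convex losses (Carmon et al., 2021; 2024). The first of those papers also hides one relevant loss at each stage of its lower bound.

**Lower bounds.** Arjevani et al. (2023) establish the exponent $3/2$, in our units, under mean-square smoothness. Their instances lack the uniform samplewise bounds assumed here. Peng et al. (2026) treat samplewise smooth finite sums. We embed the LeadingOnes search problem (Droste et al., 2006) in a simplex, using a quadratic form in the spirit of Motzkin & Straus (1965).

## 3 Table-Guided Bilevel Optimization

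### 3.1 Problem Formulation

Let $\mathcal V\subset\mathbb R^p$ be compact and convex, and let $f$ be known. In one **oracle call**, an algorithm chooses at most four points of $\mathcal V\times\mathbb R^d$ and receives the sample gradient $\nabla l(\cdot\,;\xi)$ at these points for one fresh sample $\xi$. Thus, unlike VCHD, we evaluate a sample at more than one point. We count oracle calls only. Arithmetic and draws from explicitly known densities are free.

Let $\Pi_{\mathcal V}$ be the projection and $N_{\mathcal V}$ the normal cone. Stationarity is measured by
$$\mathcal G_\beta(v):=\frac{v-\Pi_{\mathcal V}(v-\beta\nabla J_\tau(v))}{\beta},\qquad \mathcal R(v):=\operatorname{dist}\big(0,\nabla J_\tau(v)+N_{\mathcal V}(v)\big).$$
For $u\in N_{\mathcal V}(v)$ we have $v=\Pi_{\mathcal V}(v+\beta u)$. Nonexpansiveness therefore gives
$$\|\mathcal G_\beta(v)\|\le\mathcal R(v)\le\|\nabla J_\tau(v)\|\qquad\text{for all }\beta>0. \tag{2}$$
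Write $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^d$. Let $\pi_v^R$ be $\pi_v$ conditioned on $B_R$, and set
$$J^R(v):=\mathbb E_{\pi_v^R}f(v,\theta),\qquad E_v(\theta):=\ell(v,\theta)-\ell(v,0).$$

### 3.2 Table-Guided Hypergradient Descent Algorithm (TGHD)

A *table* anchored at $\bar v$ is an explicit function $\widehat E_v(\theta)$. It is *valid* with radius $r$ if
$$|\widehat E_v(\theta)-E_v(\theta)|\le\tau\qquad\text{for }\theta\in B_R,\ v\in\mathcal V,\ \|v-\bar v\|\le r. \tag{3}$$
When a sample from $\pi_v^R$ is requested, we check whether the current anchor is within $r$ of $v$. If it is not, or if no table exists yet, we build a table at $v$ (Lemma A.2). We then draw the sample by rejection (Lemma A.3).

A triple $\Theta=(\theta_1,\theta_2,\xi)$ is *drawn at* $u$ if $\theta_1,\theta_2\sim\pi_u^R$ and the fresh sample $\xi$ are independent. Define
$$\Gamma(v;\Theta):=\nabla_vf(v,\theta_1)-\frac{f(v,\theta_1)}{\tau}\big[\nabla_vl(v,\theta_1;\xi)-\nabla_vl(v,\theta_2;\xi)\big]. \tag{4}$$
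To estimate a change of hypergradient from $v$ to $v'$, choose $u$ uniformly on the segment $[v,v']$. Independently draw $\Theta$ at $u$, $\theta_3\sim\pi_u^R$, a fresh $\tilde\xi$, and $\Theta'$ at $v'$. Set
$$\begin{aligned}S&:=\big\langle v'-v,\ \nabla_vl(u,\theta_1;\tilde\xi)+\nabla_vl(u,\theta_2;\tilde\xi)-2\nabla_vl(u,\theta_3;\tilde\xi)\big\rangle,\\ D(v,v')&:=\Gamma(v';\Theta')-\Gamma(v;\Theta')-\tau^{-1}S\,\Gamma(v;\Theta).\end{aligned} \tag{5}$$

> **Algorithm 1** TGHD
>
> **Input:** $v_0\in\mathcal V$ and the parameters of Appendix A.4.
>
> For $k=0,\dots,K-1$:
> 1. If $q$ divides $k$, let $g_k$ be the average of $q^2$ independent copies of $\Gamma(v_k;\Theta)$, with $\Theta$ drawn at $v_k$.
> 2. Otherwise, let $g_k$ be $g_{k-1}$ plus the average of $q$ independent copies of $D(v_{k-1},v_k)$. Draw the intermediate points first, and serve the sampling requests in order along the segment.
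> 3. Set $v_{k+1}=\Pi_{\mathcal V}(v_k-\beta_0g_k)$.
>
> Return $\hat v$ chosen uniformly from $v_1,\dots,v_K$. If the number of calls ever reaches $N_{\max}$, stop and return $v_0$.

## 4 Theoretical Analysis of TGHD

### 4.1 Assumptions

Fix known constants $L\ge1$, $m\ge0$, $a>0$ and $b\ge0$. The conditions below are required for every $\rho\ge1$.

**Assumption 4.1.** The functions $\ell$ and $l(\cdot\,;\xi)$ are $C^1$ near $\mathcal V\times\mathbb R^d$, and $\mathbb E\nabla l=\nabla\ell$. For all $v\in\mathcal V$, $\theta$ and $\xi$: (1) $\nabla l(\cdot\,;\xi)$ is $L\rho^m$-Lipschitz on $\mathcal V\times B_\rho$; (2) $\|\nabla_\theta l(v,0;\xi)\|\le L$; (3) $\langle\nabla_\theta\ell(v,\theta),\theta\rangle\ge a\|\theta\|^2-b$.

**Assumption 4.2.** The function $f$ is measurable and is $C^1$ in $v$. On $\mathcal V\times B_\rho$, both $|f|$ and $\|\nabla_vf\|$ are at most $L\rho^m$.

**Assumption 4.3.** For $\theta\in B_\rho$, the map $\nabla_vf(\cdot,\theta)$ is $L\rho^m$-Lipschitz on $\mathcal V$.

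**Remark 4.4.** The hypotheses of Anonymous (2026) imply Assumptions 4.1 and 4.2 with $m=1$; dissipativity is their Lemma 4.4. They do not impose Assumption 4.3, and instead assume that $J_\tau$ is smooth. Proposition 4.6 covers that case. We normalize $\tau\le1/d$. A larger temperature is handled by replacing $(l,\tau)$ with $(l/(\tau d),1/d)$, which preserves $\pi_v$ and changes only the constants.

### 4.2 Main Convergence Result

Throughout, $C$ depends only on $(L,m,a,b)$, and $\widetilde O$ hides a factor $(C\log(e/(\tau\epsilon)))^{Cd}$.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, let $0<\tau\le1/d$ and $0<\epsilon\le1$. The output of Algorithm 1 satisfies*
$$\mathbb E\|\mathcal G_\beta(\hat v)\|^2\le\mathbb E\mathcal R(\hat v)^2\le\epsilon\qquad\text{for every }\beta>0,$$
*and its expected number of oracle calls is at most*
$$C\tau^{-5}\epsilon^{-3/2}+\widetilde O\big(\tau^{-(d+1)/2}\epsilon^{-1/2}\big). \tag{6}$$

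**Proposition 4.6.** *Replace Assumption 4.3 by $L_J$-smoothness of $J_\tau$. A variant of Algorithm 1 achieves the same accuracy with*
$$\widetilde O\big(p\,\tau^{-5}\epsilon^{-3/2}+L_J\tau^{-2}\epsilon^{-1}+\tau^{-(d+1)/2}\epsilon^{-1/2}\big)$$
*expected calls. Here $\widetilde O$ also hides $\log(2+L_J+\operatorname{diam}\mathcal V)$.*

The next theorem shows that both sources of cost in (6) are unavoidable.

**Theorem 4.7.** *For each $d$ there is $c_d>0$ with the following property. Let $0<\beta\le\tau\le1$ and $0<\epsilon\le c_d$. There is a finite family of problems, sharing $\mathcal V$ and $f$ and satisfying Assumptions 4.1–4.3 with numerical constants, such that any randomized algorithm achieving $\mathbb E\|\mathcal G_\beta(\hat v)\|^2\le\epsilon$ on every member needs at least*
$$c_d\Big[\tau^{-2}\epsilon^{-3/2}+\big(\tau\log^2(e/\tau)\big)^{-(d+1)/2}\epsilon^{-1/2}\Big] \tag{7}$$
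*expected calls on some member. The second term holds even if the oracle returns exact values and gradients.*

The hard instances also satisfy the hypotheses of Anonymous (2026). Their outer dimension grows exponentially as $\epsilon\to0$, so (7) concerns guarantees that are uniform in $p$, as (6) is.

Together, the theorems give complexity $\Theta(\epsilon^{-3/2})$ at fixed $\tau$ and $d$. They give $\widetilde\Theta(\tau^{-(d+1)/2}\epsilon^{-1/2})$ whenever $\tau^{(d-9)/2}\lesssim\epsilon\le c_d$. In all regimes, they differ by at most $\widetilde O(\tau^{-3})/c_d$.

### 4.3 Proof Sketch

**Step 1: Build a table.** Taylor models of $\ell$ at points a distance $h$ apart differ locally by $O(h^2)$, and this holds for every sample. Fine corrections therefore need few samples. A table with radius about $\sqrt\tau$ costs $\widetilde O(\tau^{-\max\{d,4\}/2})$ calls.

**Step 2: Sample exactly.** A valid table gives a proposal within a constant factor of $\pi_v^R$. A random walk turns noisy gradients into an exact acceptance decision in $O(\tau^{-2})$ calls.

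**Step 3: Bound the samples and the path length.** The estimators (4) and (5) are unbiased, so the outer loop needs $O(\tau^{-3}\epsilon^{-3/2})$ Gibbs samples. Its path has expected length $O(\epsilon^{-1/2})$, so it needs $\widetilde O((\tau\epsilon)^{-1/2})$ tables.

**Step 4: Force repeated search.** We construct an objective whose only approximate stationary point identifies a leaf of a binary tree of depth about $(\tau\epsilon)^{-1/2}$. The information at each node is stored in a well hidden among about $\tau^{-d/2}$ locations. Storing it in weakly biased coins instead gives the first term of (7).

## 5 Examples

The double-well problem of Anonymous (2026) has $\ell=(\theta^2-1)^2-v\theta$ and $f=\theta^2+\lambda v^2/2$. Their theorem does not cover it, because $f$ is unbounded and $\nabla\ell$ is not globally Lipschitz. It satisfies our assumptions with $m=2$, as does their quadratic example with exact gradients.

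For $d\le8$, the first term of (6) absorbs the second. The double-well problem therefore costs $O(\tau^{-5}\epsilon^{-3/2})$ calls, despite the barrier between its wells.

## 6 Conclusion

A multimodal Gibbs follower adds a search cost of order $\tau^{-(d+1)/2}\epsilon^{-1/2}$ to a dimension-free statistical cost of order $\epsilon^{-3/2}$. We have not determined the optimal temperature dependence of the statistical term. Our results concern oracle complexity: the tables are exponentially large in $d$, and by Theorem 4.7, avoiding this at low temperature requires further assumptions.

## A Appendix: Proofs

We use two published results.

**Fact 1** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $M_k$ be a Hilbert-space martingale with $M_0=0$. Suppose that, almost surely, its increments have norm at most $A$ and their conditional second moments sum to at most $V$. Then
$$\mathbb P\big(\sup_k\|M_k\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2V+2At/3}\Big).$$
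In particular, for $\kappa\le1$, the average of $n$ i.i.d. vectors of norm at most $B$ is within $\kappa B$ of its mean except with probability $2e^{-n\kappa^2/4}$.

**Fact 2** (Huber, 2016, Theorem 1). From independent coins with unknown head probability $P\le1/4$, one can produce a coin with head probability exactly $2P$, using at most $38$ flips in expectation.

Appendices A.1–A.5 assume $\tau\le1/d$ and Assumptions 4.1 and 4.2. Put $\epsilon_1:=\epsilon/400$ and $R_1:=\max\{1,(b+2)/a\}$.

### A.1 Statement and Proof of Lemma A.1

Write $\mathbb E_u$ for expectation when $\Theta$ is drawn at $u$.

**Lemma A.1.** *There is $C_1\ge1$, depending only on $(L,m,a,b)$, such that the following hold with $\sigma:=C_1/\tau$ and $\bar L:=C_1/\tau^2$, for all $R\in[R_1,\infty]$.*

1. *Each moment of $\|\theta\|$ under $\pi_v^R$ is bounded in terms of its order and $R_1$. Also, $|J^R|\le C_1/2$.*
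2. *$\mathbb E_v\Gamma(v;\Theta)=\nabla J^R(v)$ and $\mathbb E_v\|\Gamma(v;\Theta)\|^2\le\sigma^2$.*
3. *Under Assumption 4.3, $\mathbb ED(v,v')=\nabla J^R(v')-\nabla J^R(v)$ and $\mathbb E\|D(v,v')\|^2\le\bar L^2\|v'-v\|^2$. Hence $J^R$ is $\bar L$-smooth.*
4. *If $R=R_1+\tau\log(18\sigma^2/\epsilon_1)$, then $\|\nabla J^R-\nabla J_\tau\|\le\sqrt{\epsilon_1}$ on $\mathcal V$.*

*Proof.* (1) For a unit vector $\omega$ and $t\ge R_1$, dissipativity and $\tau d\le1$ give
$$\frac{d}{dt}\log\big(t^{d-1}e^{-\ell(v,t\omega)/\tau}\big)\le\frac{1+b-at^2}{\tau t}\le-\frac1\tau.$$
Integrating in polar coordinates yields
$$\pi_v(\|\theta\|>R_1+t)\le e^{-t/\tau},\qquad t\ge0. \tag{8}$$
This bounds the moments, and conditioning on $B_R$ can only decrease them. Assumption 4.2 then bounds $J^R$.

(2) The radial derivative of $E_v$ is at least $1$ outside $B_{R_1}$, so $E_v(\theta)\ge\|\theta\|-C$. All other factors in the integrals below grow polynomially, which justifies differentiation under the integral. The quotient rule gives
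$$\nabla J^R(v)=\mathbb E_{\pi_v^R}\nabla_vf-\tau^{-1}\operatorname{Cov}_{\pi_v^R}(f,\nabla_v\ell).$$
This is the mean of (4).

Let $\rho$ be the maximum of $1$ and the norms of the Gibbs samples involved. The bracket in (4) uses a single $\xi$, so its norm is at most $2L\rho^{m+1}$. Thus
$$\|\Gamma\|\le C\rho^{2m+1}/\tau, \tag{9}$$
and part 1 bounds the second moment.

(3) The first two terms of $D$ have mean $\mathbb E_{v'}\Gamma(v';\Theta)-\mathbb E_{v'}\Gamma(v;\Theta)$. For $u_t=v+t(v'-v)$, differentiating the product density of $(\theta_1,\theta_2)$ gives
$$\frac d{dt}\mathbb E_{u_t}\Gamma(v;\Theta)=-\tau^{-1}\mathbb E\big[S\,\Gamma(v;\Theta)\mid u=u_t\big].$$
So the last term of $D$, with its sign, has mean $\mathbb E_{v'}\Gamma(v;\Theta)-\mathbb E_v\Gamma(v;\Theta)$. Adding the two means proves unbiasedness.

By the assumptions, $\Gamma(\cdot\,;\Theta')$ is $C\rho^{2m+1}/\tau$-Lipschitz and $|S|\le4L\rho^{m+1}\|v'-v\|$. Therefore
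$$\|D(v,v')\|\le C\rho^{3m+2}\|v'-v\|/\tau^2. \tag{10}$$
Part 1 bounds the second moment, and Jensen's inequality gives smoothness.

(4) Draw $\theta_1,\theta_2$ from $\pi_v$, and let $A$ be the event that both lie in $B_R$. By (8), $\zeta:=\mathbb P(A^c)\le\epsilon_1/(9\sigma^2)\le1/2$. Cauchy–Schwarz gives
$$\|\mathbb E\Gamma-\mathbb E[\Gamma\mid A]\|=\big\|\mathbb E[\Gamma\mathbf 1_{A^c}]-\zeta\,\mathbb E[\Gamma\mid A]\big\|\le\sigma\sqrt\zeta+2\zeta\sigma\le\sqrt{\epsilon_1}.\qquad\square$$

From now on $R$ has the value in part 4, so $R\le C\log(e/(\tau\epsilon))$.

### A.2 Statement and Proof of Lemma A.2

**Lemma A.2.** *Let $L_R:=LR^m$. There is a radius $r\ge\frac14\sqrt{\tau/L_R}$ such that, for any anchor and any $\delta\in(0,1)$, a table that is valid with probability at least $1-\delta$ can be built with $\widetilde O(\tau^{-\max\{d,4\}/2}\log(2/\delta))$ calls.*

*Proof.* Let $h_j=2^{-j}R$. Let $Q$ be the least positive integer with $L_Rh_Q^2\le\tau/4$, and set $r=h_Q$. Minimality gives the stated bound on $r$, and hence $2^Q\le4R\sqrt{L_R/\tau}$.

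Let $\mathcal N_0=\{0\}$. For $1\le j\le Q$, let $\mathcal N_j\subset B_R$ be an $h_j$-net with at most $(3\cdot2^j)^d$ points, treating points at different levels as distinct. Give each $z\in\mathcal N_j$ a parent $z^-\in\mathcal N_{j-1}$ within distance $2h_j$. For $\theta\in B_R$, let $z_Q$ be its nearest point in $\mathcal N_Q$, with a fixed tie-breaking rule, and let $z_{Q-1},\dots,z_0$ be the ancestors of $z_Q$. Summing distances gives $\|\theta-z_j\|\le2h_j$.

Define the Taylor model
$$P_z(v,\theta)=\ell(\bar v,z)+\langle\nabla\ell(\bar v,z),(v-\bar v,\theta-z)\rangle.$$
For $\|v-\bar v\|\le r$, the difference $P_{z_Q}(v,\theta)-P_0(v,0)$ is within $\frac32L_Rr^2\le\frac38\tau$ of $E_v(\theta)$. By telescoping, this difference equals
$$\langle\nabla_\theta\ell(\bar v,0),\theta\rangle+\sum_{j=1}^Q\Big[A_{z_j}+\langle G_{z_j},(v-\bar v,\theta-z_j)\rangle\Big], \tag{11}$$
where
$$A_z=\ell(\bar v,z)-P_{z^-}(\bar v,z),\qquad G_z=\nabla\ell(\bar v,z)-\nabla\ell(\bar v,z^-).$$

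With $U$ uniform on $[0,1]$, one call gives the unbiased estimates
$$\big\langle\nabla_\theta l(\bar v,z^-+U(z-z^-);\xi)-\nabla_\theta l(\bar v,z^-;\xi),\,z-z^-\big\rangle,\qquad \nabla l(\bar v,z;\xi)-\nabla l(\bar v,z^-;\xi)$$
of $A_z$ and $G_z$. At level $j$ their norms are at most $4L_Rh_j^2$ and $2L_Rh_j$. At level $0$ we use $\nabla_\theta l(\bar v,0;\xi)$, whose norm is at most $L$.

Set $\kappa_j=4^{j-Q}/(5(Q+1))$ and $N=\sum_j|\mathcal N_j|$. At each point of level $j$, average $\lceil4\kappa_j^{-2}\log(4N/\delta)\rceil$ such estimates. Define $\widehat E$ by substituting the averages in (11).

By Fact 1 and a union bound, with probability at least $1-\delta$ every average has error at most $\kappa_j$ times its norm bound. Since $\|(v-\bar v,\theta-z_j)\|\le3h_j$, level $j$ then contributes error at most
$$10\kappa_jL_Rh_j^2\le\frac{\tau}{2(Q+1)}.$$
This also holds at level $0$, because $LR\le L_Rh_0^2$. The total error is at most $\frac38\tau+\frac12\tau$, which proves (3).

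The number of calls is at most
$$C(Q+1)^2\log(4N/\delta)\sum_{j=0}^Q(3\cdot2^j)^d\,16^{Q-j}.$$
Each summand is at most $3^d2^{Q\max\{d,4\}}$, and the bound on $2^Q$ finishes the proof. $\square$

### A.3 Statement and Proof of Lemma A.3

**Lemma A.3.** *Given a valid table and $v$ within its radius, an exact sample from $\pi_v^R$ can be drawn with at most $C\tau^{-2}$ expected calls.*

*Proof.* Propose $\theta$ from the density proportional to $e^{-\widehat E_v/\tau}$ on $B_R$. By (3), this density is at most $e^2$ times that of $\pi_v^R$, and
$$\mu:=3+\big(E_v(\theta)-\widehat E_v(\theta)\big)/\tau\in[2,4].$$
Accepting with probability $e^{-\mu}$ gives the law $\pi_v^R$ after at most $e^4$ proposals on average. We build this acceptance coin in three stages.

*A slightly biased step.* Let $\rho=\max\{1,\|\theta\|\}$. With $U$ uniform on $[0,1]$, one call gives
$$X=3+\big(\langle\nabla_\theta l(v,U\theta;\xi),\theta\rangle-\widehat E_v(\theta)\big)/\tau,\qquad\mathbb EX=\mu.$$
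We always have $|X|\le n:=\lceil3+(2L\rho^{m+2}+|\widehat E_v(\theta)|)/\tau\rceil$, and validity gives $n\le C\rho^{m+2}/\tau$. One call therefore produces a coin with head probability $(1\pm\mu/n)/2$, for either chosen sign.

Choose a sign uniformly and flip a Poisson$(1)$ number of the corresponding coins. If there is no head, output the sign; otherwise start again. Given the sign, the probability of no head is $e^{-(1\pm\mu/n)/2}\ge e^{-1}$. Hence the output has odds $\mathbb P(+)/\mathbb P(-)=e^{-\mu/n}$ and costs at most $e$ calls on average.

*A logistic coin.* Run a walk from $0$ with these steps until it reaches $\pm n$. By the gambler's ruin formula, it ends at $+n$ with probability $P=1/(1+e^\mu)<1/4$. Its expected length is
$$n\tanh(\mu/2)/\tanh(\mu/(2n))\le n^2.$$

*An exponential coin.* Choose $j\ge1$ with probability $2^{-j}$. Use Fact 2 to flip $j$ independent $2P$-coins, and accept if all are heads. The acceptance probability is $\sum_{j\ge1}P^j=e^{-\mu}$.

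By Wald's identity, testing $\theta$ costs at most $Cn^2$ expected calls. The density comparison and Lemma A.1(1) bound the proposal average of $n^2$ by $C\tau^{-2}$. Applying Wald's identity to the sequence of proposals completes the proof. $\square$

### A.4 Proof of Theorem 4.5

*Proof.* Take $R$ and $r$ as above, and set
$$\beta_0=\frac1{2\bar L},\quad K=\Big\lceil\frac{C_1}{\beta_0\epsilon_1}\Big\rceil,\quad q=\Big\lceil\frac\sigma{\sqrt{\epsilon_1}}\Big\rceil,\quad\alpha=\frac\epsilon{6\sigma^2}.$$
The algorithm forms at most $2Kq+q^2$ estimators. Each uses at most five Gibbs samples and three further calls. The number of sampling requests is thus at most
$$n_0:=5(2Kq+q^2)\le C\tau^{-3}\epsilon^{-3/2}.$$
Build every table with $\delta=\alpha/n_0$.

First consider an *ideal run*, which has no call limit and in which any invalid table is replaced by the true energy. Conditional on the past, every sample then has exactly the requested law.

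*Accuracy.* Write $d_k=v_{k+1}-v_k$ and $e_k=g_k-\nabla J^R(v_k)$. The projection gives $\langle g_k,d_k\rangle\le-\|d_k\|^2/\beta_0$. Smoothness and Young's inequality then give
$$J^R(v_{k+1})\le J^R(v_k)-\frac{\|d_k\|^2}{4\beta_0}+\frac{\beta_0}2\|e_k\|^2. \tag{12}$$
By Lemma A.1, $\mathbb E\|e_k\|^2\le\epsilon_1$ when $q$ divides $k$. For other $k$, the increment $e_k-e_{k-1}$ is conditionally centered, so
$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\bar L^2\,\mathbb E\|d_{k-1}\|^2/q.$$
Let $X=\beta_0^{-2}\sum_{k<K}\mathbb E\|d_k\|^2$ and $Y=\sum_{k<K}\mathbb E\|e_k\|^2$. Each step contributes to at most $q$ errors. Summing the last two displays therefore gives
$$Y\le K\epsilon_1+X/4,\qquad X/4\le K\epsilon_1+Y/2.$$
Hence $Y\le4K\epsilon_1$ and $X\le12K\epsilon_1$.

Since $-g_k-d_k/\beta_0\in N_{\mathcal V}(v_{k+1})$, parts 3 and 4 of Lemma A.1 give
$$\mathcal R(v_{k+1})\le\sqrt{\epsilon_1}+\|e_k\|+\frac{3\|d_k\|}{2\beta_0}.$$
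Thus $\mathbb E\mathcal R(\hat v)^2\le3(1+4+27)\epsilon_1\le\epsilon/4$ in the ideal run.

*Cost.* By Cauchy–Schwarz,
$$\mathbb E\sum_{k<K}\|d_k\|\le\beta_0\sqrt{KX}\le C\epsilon^{-1/2}.$$
Requests advance in order along the polygonal path of the iterates, and consecutive anchors are more than $r$ apart. The expected number of tables is therefore at most $1+C/(r\sqrt\epsilon)$. By Lemmas A.2 and A.3, the ideal run has expected cost at most an explicit quantity
$$\bar N=C\tau^{-5}\epsilon^{-3/2}+\widetilde O\big(\tau^{-(\max\{d,4\}+1)/2}\epsilon^{-1/2}\big).$$
For $d<4$ the first term absorbs the second, so $\bar N$ has the form (6).

*The actual run.* Set $N_{\max}=\lceil\bar N/\alpha\rceil$. The two runs agree unless a table is invalid or the ideal run reaches $N_{\max}$ calls. Each event has probability at most $\alpha$. Since $\mathcal R\le\sigma$, the actual output satisfies
$$\mathbb E\mathcal R(\hat v)^2\le\epsilon/4+2\alpha\sigma^2\le\epsilon.$$
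Its expected cost is at most $\bar N+\alpha N_{\max}\le2\bar N+1$. Inequality (2) completes the proof. $\square$

### A.5 Proof of Proposition 4.6

*Proof.* For $z\in\mathcal V$, define $\Gamma^z$ by replacing the first term of (4) with $\nabla_vf(z,\theta_1)$. Define $D^z$ from $\Gamma^z$ by (5), and let $g^z(v)=\mathbb E_v\Gamma^z(v;\Theta)$.

The replaced term does not depend on $v$, so the proof of Lemma A.1(3) applies without Assumption 4.3. Thus $g^z$ is $\bar L$-Lipschitz and $\mathbb ED^z(v,v')=g^z(v')-g^z(v)$. Also $g^z(z)=\nabla J^R(z)$. By (9) and (10), for some $B=CR^{3m+2}\ge1$,
$$\|\Gamma^z\|\le B/\tau,\qquad\|D^z(v,v')\|\le B\|v'-v\|/\tau^2.$$

Let $L_*=\max\{L_J,\bar L\}$ and $\beta_0=1/(2L_*)$, and define $K$ and $\alpha$ by the formulas of Appendix A.4. Choose a $(\sqrt{\epsilon_1}/L_*)$-net $\mathcal Z\subset\mathcal V$ with
$$\log|\mathcal Z|\le p\log\big(1+2L_*\operatorname{diam}\mathcal V/\sqrt{\epsilon_1}\big).$$
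If $z$ is a net point nearest to $v$, then $\|g^z(v)-\nabla J_\tau(v)\|\le3\sqrt{\epsilon_1}$. Put
$$n=\big\lceil6B^2\tau^{-2}\epsilon_1^{-1}\log(2K|\mathcal Z|/\alpha)\big\rceil.$$

*The variant.* Maintain estimates $g_k^z$ for all $z\in\mathcal Z$ from the same samples. This needs no extra calls, because $f$ is known.

- At $k=0$, and whenever the path length since the last refresh exceeds $\tau$, refresh $g_k^z$ with the average of $n$ copies of $\Gamma^z$.
- Otherwise, add the average of $\lceil n\|d_{k-1}\|/\tau\rceil$ copies of $D^z(v_{k-1},v_k)$, or nothing if $d_{k-1}=0$.
- Take the projected step with $g_k=g_k^{z_k}$, where $z_k$ is nearest to $v_k$.
- Abort and return $v_0$ if the total path length exceeds $6\beta_0K\sqrt{\epsilon_1}$.

*Accuracy.* Consider the ideal run, ignoring the abort rule. Fix $z$ and the index of a refresh. Until the next refresh, the error $g_k^z-g^z(v_k)$ is a martingale, with one increment for each estimator.

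Every increment has norm at most $2B/(\tau n)$. The refresh contributes conditional variance at most $B^2/(\tau^2n)$. A step $d_k$ contributes at most $B^2\|d_k\|/(\tau^3n)$, so the total is at most $2B^2/(\tau^2n)$.

Apply Fact 1 with a union bound over $z$ and at most $K$ refreshes. With probability at least $1-\alpha$, all these errors are at most $\sqrt{\epsilon_1}$, and hence $\|g_k-\nabla J_\tau(v_k)\|\le4\sqrt{\epsilon_1}$ for all $k$.

On this event, (12) applied to $J_\tau$ gives $\sum_k\|d_k\|^2\le36\beta_0^2K\epsilon_1$, so the abort rule is not triggered. Moreover,
$$\mathcal R(v_{k+1})\le4\sqrt{\epsilon_1}+\frac{3\|d_k\|}{2\beta_0},$$
so the average of $\mathcal R(v_{k+1})^2$ is at most $(4+9)^2\epsilon_1<\epsilon/2$.

*Cost.* The abort rule limits the path length to $C\epsilon^{-1/2}$. There are therefore at most $Cn/(\tau\sqrt\epsilon)+K$ estimators and $1+C/(r\sqrt\epsilon)$ tables. Lemmas A.2 and A.3 give the stated cost. Choose $\delta$ and $N_{\max}$ from these counts as in Appendix A.4. The three failure events add at most $3\alpha\sigma^2=\epsilon/2$ to the squared residual. $\square$

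### A.6 Lemmas Needed for Theorem 4.7

Consider the tree of binary strings of length at most $T$, with root $o$. Write $|w|$ for the depth of a node. For a leaf $s$, let $k_s(w)$ be the length of the longest common prefix of $w$ and $s$. The tree distance satisfies
$$\operatorname{dist}(w,s)=T+|w|-2k_s(w). \tag{13}$$
Let $\Sigma$ be the probability simplex on the nodes, with vertices $\mathbf e_w$. Let $M$ be the identity plus the adjacency matrix, and write $y=Mx$. Thus $y_w$ is the mass of $w$ and its neighbors. Degrees are at most $3$, so $\|M\|\le4$ and $\sum_wy_w\le4$ on $\Sigma$.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0.6]$, $\chi=1$ on $[0.9,\infty)$ and $0\le\chi'\le4$. Set $\eta=10^{-8}/T$ and $\psi_w(x)=x_w\chi(y_w)$, and define
$$\begin{aligned}H(x)&=-\tfrac12x^\top Mx-0.002\,x_o(1-\chi(y_o))+\eta\sum_w|w|\,x_w\chi(1000y_w),\\F_s(x)&=H(x)-2\eta\sum_wk_s(w)\psi_w(x).\end{aligned}$$

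**Lemma A.4.** *On $\Sigma$, we have $|H|,|F_s|\le1$, and the gradients and Hessians of $H$ and $F_s$ are bounded by a numerical constant. For every $x\in\Sigma$ other than $\mathbf e_s$,*
$$\operatorname{dist}\big(0,\nabla F_s(x)+N_\Sigma(x)\big)\ge\eta/\sqrt2.$$

*Proof.* The value bounds follow from $0\le y_w\le1$. At most $4/t$ nodes have $y_w\ge t$. Near any point, only a bounded number of summands are therefore nonzero, which gives the derivative bounds.

For the last claim, it suffices to find a node $w$ with $x_w>0$ and a node $w'$ such that
$$\partial_{w'}F_s(x)-\partial_wF_s(x)\le-\eta, \tag{14}$$
because $\mathbf e_{w'}-\mathbf e_w$ is then a feasible direction. We use the identity
$$\partial_u\sum_wx_wg_w(y_w)=g_u(y_u)+\sum_wM_{uw}x_wg_w'(y_w). \tag{15}$$
It bounds each partial derivative of the root term by $0.01$ in absolute value. For the terms containing $\eta$, the combined bound is $4011\eta T<10^{-4}$. The quadratic term contributes $-y_u$. Let $y^*=\max_uy_u$.

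*Case 1: some support node $w$ has $y_w\le y^*-0.05$.* Take $w'$ attaining $y^*$. The left side of (14) is at most $-0.05+0.0202$.

*Case 2: $y^*\le0.6$.* Here $\chi(y_u)=\chi'(y_u)=0$ for all $u$, and $x\ne\mathbf e_o$. If a non-root support node $w$ has $y_w\le0.001$, take $w'=o$. The left side of (14) is then at most $0.001-0.002+0.0002$.

Otherwise, let $w$ be a deepest support node and $w'$ its parent. Then $y_{w'}\ge x_w+x_{w'}=y_w>0.001$. The sum in (15) vanishes, and for $u\in\{w,w'\}$,
$$\partial_uF_s=-y_u-0.002\cdot\mathbf 1_{u=o}+\eta|u|.$$
This gives (14).

*Case 3: neither case applies.* Every support node now has $y_u>y^*-0.05>1/2$. Let $w\ne s$ be a support node farthest from $s$, and let $w'$ be its neighbor toward $s$. The other neighbors of $w$ have no mass, so $x_w+x_{w'}=y_w>1/2$.

Any other support node $u$ also has $y_u>1/2$, so it is adjacent to $w$ or $w'$. By the choice of $w$, it is adjacent to $w'$. Hence $y_{w'}=1$, and $y_u>0.95$ throughout the support.

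The sum in (15) again vanishes, and for $u\in\{w,w'\}$,
$$\partial_uF_s=-y_u+\eta\big(|u|-2k_s(u)\big).$$
Now (14) follows from (13) and $y_{w'}\ge y_w$. $\square$

**Lemma A.5.** *Let $s$ be a uniform leaf and let $0<\gamma T\le1/2$. Suppose that probing a node $w$ returns a fresh random sign with mean $-\gamma k_s(w)$. After $n$ adaptive probes, any guess equals $s$ with probability at most $9(3/4)^Te^{1008\gamma^2n}$.*

*Proof.* We may assume that the strategy is deterministic. Let $w_t$ be the $t$-th probe, $w_{n+1}$ the guess, and $Y_{<t}$ the first $t-1$ answers. Define
$$p_i(t)=\mathbb P\big(k_s(w_t)\ge i\big),\qquad I_i(t)=I(s;Y_{<t}\mid s_1,\dots,s_i),$$
where $I$ denotes mutual information.

Compare the answers with those of an oracle that uses $\min\{k_s,i\}$ in place of $k_s$. That oracle depends only on $s_1,\dots,s_i$, so the mean relative entropy from the true transcript law to its transcript law bounds $I_i(t)$. For random signs with means $\mu,\mu'\in[-1/2,1/2]$, the relative entropy is at most $2(\mu-\mu')^2$. The chain rule gives
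$$I_i(t)\le2\gamma^2\sum_{t'<t}\mathbb E\big(k_s(w_{t'})-i\big)_+^2=2\gamma^2\sum_{t'<t}\sum_{j>i}\big(2(j-i)-1\big)p_j(t'). \tag{16}$$

Next, in the law of $(s_1,\dots,s_{i+1},Y_{<t})$, replace $s_{i+1}$ by an independent fair bit. The relative entropy of the original law to this one is at most $I_i(t)$. Under the new law, the event $\{k_s(w_t)\ge i+1\}$ has probability at most $p_i(t)/2$.

Apply the inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi$ to half the indicator of this event. We obtain
$$p_{i+1}(t)\le2I_i(t)+(e^{1/2}-1)p_i(t)\le2I_i(t)+\tfrac23p_i(t).$$
For $\Psi(t)=\sum_{i=0}^T(4/3)^ip_i(t)$, this implies
$$\Psi(t)\le1+\tfrac89\Psi(t)+\tfrac83\sum_{i<T}(4/3)^iI_i(t).$$
Insert (16) and use $\sum_{j\ge1}(2j-1)(3/4)^j=21$ to get
$$\Psi(t)\le9+1008\gamma^2\sum_{t'<t}\Psi(t').$$
By induction, $\Psi(n+1)\le9(1+1008\gamma^2)^n$. Finally, $p_T(n+1)\le(3/4)^T\Psi(n+1)$. $\square$

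### A.7 Proof of Theorem 4.7

*Proof.* In this proof $C$ is numerical, and $c_d>0$ may change between occurrences. We give one family for each term of (7). Choosing the family with the larger term proves the theorem.

**Common ingredients.** Let $\ell_0(\theta)=g(\|\theta\|)$, where $g(0)=g'(0)=0$ and $g''(t)=\chi(t-4)$. Then $\ell_0=0$ on $B_4$, $0\preceq\nabla^2\ell_0\preceq I$, and $\nabla^2\ell_0\succeq I/2$ outside $B_{10}$. Since $\tau\le1$, the integral $Z_0=\int e^{-\ell_0/\tau}$ is at most $1/c_d$.

Fix $z_*\in\mathbb R^d$ of norm $2$, and set
$$f(\theta)=\chi(2-\|\theta-z_*\|^2)-\chi(2-\|\theta+z_*\|^2).$$
This function is odd, is supported in $B_4$, and equals $\pm1$ on the unit balls about $\pm z_*$. Its first two derivatives are bounded by $C$.

Each sample loss below differs from $\ell_0$ only for $\theta\in B_4$, by a smooth function whose first two derivatives are bounded by $C$. Hence Assumptions 4.1–4.3 hold with numerical constants and $m=0$, and the losses are strongly convex outside $B_{10}$.

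**Reduction to finding $s$.** Both families have $\mathcal V=\lambda\Sigma$ with $\sqrt\tau\le\lambda\le1$, and satisfy
$$J_\tau(v)=\Phi(F_s(v/\lambda)),\qquad c_d\le\Phi'\le1,\quad|\Phi''|\le8\quad\text{on }[-1,1]. \tag{17}$$
By Lemma A.4, $J_\tau$ is $C\lambda^{-2}$-smooth, and $\mathcal R(v)\ge c_d/(\lambda T)$ unless $v=\lambda\mathbf e_s$.

Let $v^+=\hat v-\beta\mathcal G_\beta(\hat v)$. Then $\mathcal G_\beta(\hat v)-\nabla J_\tau(\hat v)\in N_{\mathcal V}(v^+)$. Since $\beta\le\lambda^2$, smoothness gives $\mathcal R(v^+)\le C\|\mathcal G_\beta(\hat v)\|$.

Take $T=\lfloor c_d'/(\lambda\sqrt\epsilon)\rfloor$ with $c_d'$ sufficiently small. Restrict $\epsilon$, depending only on $d$, so that $T\ge20$ and $\epsilon<1/16$. With probability at least $3/4$, we have $\|\mathcal G_\beta(\hat v)\|\le2\sqrt\epsilon$. This forces $v^+=\lambda\mathbf e_s$ and $\|\hat v-v^+\|<\lambda/2$, so the largest coordinate of $\hat v$ identifies $s$.

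Suppose the algorithm uses at most $\bar n$ expected calls on every member. By Markov's inequality, stopping it after $n=\lfloor4\bar n\rfloor$ calls still identifies $s$ with probability at least $1/2$. It remains to bound $n$ from below.

**First family: noisy energies.** Take $\lambda=1$ and $\gamma=2\tau\eta$. Let $\xi=(\xi_w)$ consist of independent signs with means $-\gamma k_s(w)$, and define
$$l(v,\theta;\xi)=\ell_0(\theta)-f(\theta)\Big[\tau H(v)+\sum_w\xi_w\psi_w(v)\Big].$$
At most six nodes have $y_w\ge0.6$. This gives the required derivative bounds, and it shows that a call can be simulated with $24$ probes.

The mean loss is $\ell=\ell_0-\tau fF_s$. Thus $J_\tau=\Phi(F_s)$, where $\Phi(t)$ is the mean of $f$ under the density proportional to $e^{-\ell_0/\tau+tf}$. The derivatives $\Phi'$ and $\Phi''$ are the variance and third central moment of $f$. For $|t|\le1$, each unit ball about $\pm z_*$ has probability at least $e^{-2}\operatorname{vol}(B_1)/Z_0$. Hence (17) holds.

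Lemma A.5 now gives
$$1008\gamma^2\cdot24n\ge T\log(4/3)-\log18\ge T/8.$$
Therefore $n\ge T^3/(C\tau^2)\ge c_d\tau^{-2}\epsilon^{-3/2}$.

**Second family: hidden wells.** We may assume that $\tau$ is below a threshold depending on $d$, since otherwise the first term of (7) dominates up to a constant. Set
$$\nu=2+\lceil d\log(1/\tau)\rceil,\qquad\lambda=\nu\sqrt\tau\le1/4.$$
Let $\phi(\theta)=A\chi(1-\|\theta\|^2/\lambda^2)$, with $A$ chosen so that $\int\phi^\nu=1$. This bump is supported in $B_{0.7\lambda}$ and equals $A$ on $B_{0.3\lambda}$. Hence $A^\nu\le\tau^{-d/2}/\operatorname{vol}(B_{0.3})$, so $A\le4$ for small $\tau$.

Choose a $2\lambda$-separated set of $N\ge(4\lambda)^{-d}$ locations in the ball of radius $1/2$ about $z_*$. Independently of $s$, give each node $w$ an independent uniform location $z_w$.

Write $x=v/\lambda$ and $\omega_w=\chi(y_w+0.3)$. Then $\omega_w=1$ wherever $\psi_w\ne0$, and at most $13$ nodes have $y_w\ge0.3$. Define the noiseless loss $l=\ell=\ell_0-\tau\log W$, where
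$$\begin{aligned}W=1&+\sum_\pm\phi(\theta\mp z_*)^\nu\Big[15-\sum_w\omega_w^\nu\pm H(x)\Big]\\&+\sum_\pm\sum_w\big(\phi(\theta\mp z_w)\,\omega_w\big)^\nu\big[1\mp2\eta k_s(w)\psi_w(x)\big].\end{aligned}$$

*Regularity.* Work in the variables $(x,\theta/\lambda)$. Near any point, $W-1$ is a sum of at most $28$ terms $u^\nu h$. Here $u\ge0$, and $u$ and its first two derivatives are bounded by $C$. Also $1/2\le h\le16$, $\|\nabla h\|\le C\nu$ and $\|\nabla^2h\|\le C\nu^2$.

Since $u^{\nu-j}\le1+u^\nu$ for $j=0,1,2$, we obtain $\|\nabla W\|\le C\nu W$ and $\|\nabla^2W\|\le C\nu^2W$. In the original variables, the gradient and Hessian of $\tau\log W$ are therefore bounded by $C\tau\nu/\lambda\le C$ and $C\tau\nu^2/\lambda^2=C$.

*The objective.* Every bump lies where $\ell_0=0$ and $f=\pm1$. Since $f$ is odd,
$$\int e^{-\ell/\tau}d\theta=Z_0+30,\qquad\int fe^{-\ell/\tau}d\theta=2F_s(x).$$
So (17) holds with $\Phi(t)=2t/(Z_0+30)$.

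*Information.* A query point $\theta$ is at distance less than $\lambda$ from $\pm z$ for at most one location $z$. If there is such a $z$, tell the algorithm whether $z_w=z$ for each node with $y_w\ge0.3$. Call $w$ *found* at its first positive test, and then reveal the first $\min\{k_s(w)+1,T\}$ bits of $s$.

These answers determine $\ell$ in a neighborhood of the query, and $n$ calls produce at most $52n$ tests. Given the answers, each unfound location is uniform among those not yet tested for its node. The unrevealed bits of $s$ are also uniform.

If an unfound node has had fewer than $N/2$ tests, its next test succeeds with conditional probability at most $2/N$. At most $104n/N$ nodes receive $N/2$ or more tests. The expected number of found nodes is therefore at most $208n/N$.

Finding a node reveals at least $j$ new bits only if it matches the next $j-1$ unrevealed bits. It thus reveals at most two new bits in conditional expectation. Treat the final guess as one more found node. A correct guess reveals all $T$ bits, so
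$$T/2\le2(208n/N+1).$$
Since $T\ge20$, we conclude that
$$n\ge NT/1040\ge c_d\lambda^{-(d+1)}\epsilon^{-1/2}.$$
Substituting $\lambda=\nu\sqrt\tau$ gives the second term of (7). $\square$
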